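# Reward Labels Can Replace an Exact Evaluator at Quadratic Cost for Convex Reward Classes with Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from limited feedback, a learner can request reward labels for individual transitions, or it can request aggregate feedback, such as the exact return of a policy. Recent work on reward selection keeps the labels and drops the evaluator. We determine how much this can cost in the worst case over rewards.

Consider any finite MDP with known dynamics, $n$ labelable items, and any convex class of rewards in $[0,1]$. Suppose that an adaptive randomized protocol finds an $\epsilon$-optimal policy from $Q$ exact linear queries while tolerating misspecification $\rho$ in the supremum norm. Such queries include evaluator calls, trajectory returns and comparisons. We prove that $O(Q^2\rho^{-2}\log^2(n/\rho))$ noisy one-bit labels then yield a $10\epsilon$-optimal policy with probability $2/3$. If the class is symmetric about a reward under which all policies tie, the labels can be drawn independently from one fixed distribution. For unrestricted rewards, the tolerance is automatic.

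The exponent two is optimal. There are MDPs, with exponentially many actions, in which $\tilde O(\sqrt n)$ evaluator calls reach an inverse-polylogarithmic accuracy that requires $\tilde\Omega(n)$ adaptive exact labels. Without convexity, or without tolerance, the gap can be exponential. All results concern the amount of feedback, not running time.

## 1 Introduction

When feedback is expensive, a learner must decide what to ask. It can ask for the reward of one transition. It can also ask for the return of a trajectory, a comparison of two behaviors, or an evaluation of a whole policy. An aggregate answer may depend on every reward in the environment, so a few such answers might be worth a very large number of labels.

Reinforcement learning from limited feedback (RLLF) was introduced with an evaluator that reports the expected return of any policy and is used to train a reward-selection strategy [3]. Information-directed reward learning (IDRL) admits general linear queries about the reward [12]. Zhang, Chaudhari and Castro da Silva [20] dispense with the evaluator: they retain individual labels, fit a reward model, and select further labels by uncertainty and reachability. Their analysis bounds the suboptimality obtained from labels in a linear MDP. It leaves open whether *labels are the right thing to request*, or whether giving up aggregate feedback can make an easy problem infeasible.

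One cannot settle this by simulating the evaluator call by call. Section 5 exhibits a statistic that takes few evaluator calls to estimate but nearly all of the labels. We instead extract two facts from any successful protocol. First, a good policy can be specified with few bits. Second, rewards that are hard to distinguish at every single item have a common good policy. The second fact comes from hiding the differences between rewards under a Gaussian perturbation with matching covariance. Each fact costs one factor of $Q$.

The paper makes three contributions.

1. **Prove a general replacement theorem.** For known dynamics and every convex reward class, $Q$ linear queries that tolerate misspecification $\rho$ can be replaced by $\tilde O(Q^2/\rho^2)$ labels, at a constant-factor loss in accuracy (Theorem 1). Estimated dynamics add a term proportional to their uniform error (Corollary 2).
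2. **Remove adaptivity for symmetric classes.** If the class is symmetric about a reward under which all policies tie, one fixed reference measure attains the same bound (Theorem 2).
3. **Show that the exponent and the hypotheses are sharp.** The quadratic cost occurs even for adaptive exact labels (Theorem 3). Dropping convexity or tolerance permits an exponential gap (Proposition 3).

## 2 Related Work

**Reward selection and forms of feedback.** The works [3, 12, 20] design acquisition rules for a given type of feedback. Jia et al. [8] and Ren and Xie [15] ask when outcome feedback can stand in for per-step rewards, which is the opposite direction to ours. Eldowa et al. [6] separate noisy linear feedback from feedback on sampled outcomes. Kane et al. [9] obtain exponential savings from comparisons in active classification. Maiti et al. [13] characterize non-adaptive best-arm identification in linear bandits and exhibit a polynomial gain from adaptivity. Krieg et al. [10] bound the gain in error from adaptivity and randomization in linear approximation problems. We know of no earlier bound on what exact linear queries can save over labels for arbitrary MDPs and convex reward classes.

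**Sources of the techniques.** The closest result is that of Chen et al. [4]. For convex model classes, they place the sample complexity between the maximum and the product of a local testing quantity and the logarithm of a fractional covering number. Their comparison stays within one observation model. We use the same two kinds of quantity, and our new step is to bound both by the cost of *noiseless* linear queries. Servedio and Gortler [18] use a similar product argument to compare quantum and classical learning.

The labeling rule in Theorem 1 is variance-based information-directed sampling with a satisficing target [16, 17]. The use of conditional means and minimax duality follows [7, 11]. Isotropic Gaussian perturbations are standard in lower bounds for adaptive sensing [2, 14]. The duality step in Theorem 2 follows Donoho [5]. The construction in Theorem 3 is inspired by Forrelation [1] and Boolean hidden hypermatching [19], although its proof is direct.

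## 3 Problem Formulation and Preliminaries

**Preliminaries.** Let $\mathcal X$ be a set of $n\ge2$ labelable items, such as states or state–action pairs. Let $\Pi$ be a finite set of policies, which may be stochastic. A reward $r\in\mathbb R^{\mathcal X}$ gives each policy the score

$$J_r(\pi)=\langle w_\pi,r\rangle+c_\pi,\qquad \mathrm{SubOpt}_r(\pi)=\max_{\pi'\in\Pi}J_r(\pi')-J_r(\pi),$$

where $w_\pi$ and $c_\pi$ are known.

In an MDP with known dynamics, $w_\pi$ is the normalized occupancy measure and $c_\pi=0$. With offline data, $w_\pi$ may be an estimated occupancy and $-c_\pi$ a pessimism penalty, so that the maximum is the full-feedback reference. Theorems 1 and 2 allow arbitrary $w_\pi$ and $c_\pi$.

The unknown reward belongs to a known class $\mathcal R\subseteq[0,1]^{\mathcal X}$. Logarithms are natural, and $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

### 3.1 Retained-Label Reward Selection

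A *label* of item $x$ is a value in $[0,1]$ whose conditional mean, given the past, is $r(x)$. A labeling strategy requests at most $B$ labels, possibly adaptively and at random, and returns a policy.

Any label can be randomly rounded to a Bernoulli variable with mean $r(x)$. Our upper bounds use only these bits. Our lower bounds hold even for exact labels.

### 3.2 Linear Feedback

**Definition 1 (Linear protocol).** A linear protocol with budget $Q\ge1$ adaptively chooses at most $Q$ vectors $v\in\mathbb R^{\mathcal X}$, receives each inner product with its input exactly, and returns a policy in $\Pi$. It may be randomized.

An exact label, an evaluator call and a trajectory return each cost one query. So does a comparison of two policies or trajectories, with or without Bradley–Terry noise.

**Definition 2 (Accuracy and tolerance).** Let $\epsilon>0$ and $0<\rho\le1$. A protocol is *$(\epsilon,\rho)$-accurate on $\mathcal R$* if, for every $r\in\mathcal R$ and every $\xi$ with $\|\xi\|_\infty\le\rho$, its output on input $r+\xi$ lies in

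$$\mathcal G_r:=\{\pi:\mathrm{SubOpt}_r(\pi)\le\epsilon\}$$

with probability at least $0.9$.

The perturbation is fixed before the protocol runs. Tolerance thus says that the protocol still works when the reward model is only approximately correct, as it is with learned features.

## 4 Replacing Linear Feedback with Reward Labels

Fix an $(\epsilon,\rho)$-accurate linear protocol with budget $Q$, and set

$$\sigma^2:=\frac{\rho^2}{2\log(200n)},\qquad D:=1+\min\Big\{\log|\Pi|,\ Q\log\big(1+\sqrt n/\sigma\big)\Big\}.$$

### 4.1 From a Protocol to Two Properties of the Reward Class

The first property is that one distribution over policies gives non-negligible mass to the good policies of every reward.

**Proposition 1 (Good policies have short descriptions).** There is a distribution $\nu$ on $\Pi$ such that $\nu(\mathcal G_r)\ge e^{-D}$ for every $r\in\mathcal R$.

The second property turns small variance at each item into a guarantee for a single decision. Correlations between items may be arbitrary.

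**Proposition 2 (Small itemwise variance gives a common good policy).** Let $R$ be a finitely supported random element of $\mathcal R$, and let $s^2=\max_x\mathrm{Var}\,R(x)$. There is a random policy $\hat\pi$, independent of $R$, such that

$$\Pr(\hat\pi\notin\mathcal G_R)\le0.11+\frac s\sigma\sqrt{\frac Q2}.$$

The proofs are in Appendices C.1 and C.2. Neither uses convexity.

### 4.2 Adaptive Labels for Every Convex Class

Given a prior, we label the item whose reward is most informative about a good policy. By Proposition 1, there are at most $D$ nats to learn. Once little information remains at any single item, Proposition 2 supplies the policy. Appendix A gives the procedure.

**Theorem 1 (Replacement theorem).** Let $\mathcal R\subseteq[0,1]^{\mathcal X}$ be convex, and suppose that some linear protocol with budget $Q$ is $(\epsilon,\rho)$-accurate on $\mathcal R$. Then there is a labeling strategy with budget

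$$B=\Big\lceil\frac{625\,QD}{\sigma^2}\Big\rceil=O\Big(\frac{Q^2\log^2(n/\rho)}{\rho^2}\Big)$$

that, for every $r\in\mathcal R$, returns a policy with $\mathrm{SubOpt}_r\le10\epsilon$ with probability at least $2/3$.

The proof is in Appendix C.3. The theorem covers bounded linear, kernel, Lipschitz, monotone and concave rewards, and it makes no assumption on the transition structure. Since $D\le1+\log|\Pi|$, the cost is nearly linear in $Q$ when there are only polynomially many candidate policies.

### 4.3 A Fixed Reference Measure for Symmetric Classes

Call $\mathcal R$ *centered* if it is closed, convex and symmetric about a reward $r_0$ for which $J_{r_0}(\pi)$ does not depend on $\pi$. With known dynamics, $r_0\equiv1/2$ works for three common classes:

- all rewards in $[0,1]$;
- all such rewards with a given Lipschitz constant;
- all such rewards that are linear in features whose span contains the constants.

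**Theorem 2 (Non-adaptive replacement).** Let $\mathcal R$ be centered, and suppose that some linear protocol with budget $Q$ is $(\epsilon,\rho)$-accurate on $\mathcal R$. There is a distribution $\lambda$ on $\mathcal X$ with the following property. For every $\delta\in(0,1)$, labels of

$$B=O\Big(\frac{Q\,(D+\log(1/\delta))}{\sigma^2}\Big)$$

items drawn independently from $\lambda$ suffice to return, for every $r\in\mathcal R$, a policy with $\mathrm{SubOpt}_r\le7\epsilon$ with probability at least $1-\delta$.

The proof is in Appendix C.4. Exact labels are themselves linear queries. Hence, on a centered class, the theorem also limits the worst-case advantage of any tolerant adaptive selection rule over a well-chosen reference measure.

**Corollary 1 (Unrestricted rewards).** Consider an MDP with known dynamics, and let $0<\epsilon\le1$. Suppose that $Q$ linear queries find an $\epsilon$-optimal policy with probability $0.9$ for every $r\in[0,1]^{\mathcal X}$. Then $O(Q^2\epsilon^{-2}\log^2(n/\epsilon))$ labels drawn from one fixed distribution find a $14\epsilon$-optimal policy with probability $0.9$ for every such $r$.

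**Corollary 2 (Offline data).** Assume the hypotheses of Theorem 1. Suppose that a reward-free dataset provides scores $\hat J_r(\pi)$, affine in $r$, with $|\hat J_r(\pi)-J_r(\pi)|\le\Gamma_{\rm off}$ for all $r\in\mathcal R$ and $\pi\in\Pi$. Then a strategy that sees the dynamics only through $\hat J$ attains

$$\mathrm{SubOpt}_r\le22\,\Gamma_{\rm off}+10\epsilon$$

with probability at least $2/3$, using the budget of Theorem 1.

In Corollary 2, the competing protocol may know the true dynamics. Both corollaries are proved in Appendix C.5.

## 5 How Much an Evaluator Can Save

We next ask whether the square is needed, and whether the hypotheses can be removed.

### 5.1 The Quadratic Cost Is Attained

**Theorem 3 (Quadratic separation).** There is an absolute constant $c>0$ such that the following holds. Let $k\ge4$ be a power of two, let $t\ge3$ be an integer, and set $\epsilon=(40000\,t^2)^{-2}$. There is an MDP with known dynamics, $n=2k^2t$ states, exponentially many actions and unrestricted state rewards in $[0,1]$ in which:

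1. $O(kt^5\log k)$ exact evaluations of deterministic policies find an $\epsilon$-optimal policy with probability $0.9$, for every reward;
2. every adaptive randomized strategy that finds a $40\epsilon$-optimal policy with probability $2/3$, for every reward, needs at least $c\,k^{2-2/t}/t^3$ exact labels.

Taking $t=\lceil\log k\rceil$ for large $k$ gives $\tilde O(\sqrt n)$ evaluator calls against $\tilde\Omega(n)$ labels. Taking $t$ constant gives an exponent arbitrarily close to two at constant accuracy. Thus the exponent in Theorems 1 and 2 and Corollary 1 cannot be lowered.

The MDP has $k$ blocks. The best return in a block depends on parities among the Hadamard coefficients of its rewards. An evaluator can sample these coefficients, so it screens every block cheaply and then learns one block in full. Labels reveal almost nothing about the parities until much of a block has been read. The proof is in Appendices D.1–D.3.

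### 5.2 Both Hypotheses Are Needed

**Proposition 3 (Exponential separations).** For infinitely many $n$:

1. There is a convex class on which $O(\epsilon^{-1}\log n)$ linear queries find an $\epsilon$-optimal policy for every $\epsilon\in(0,1)$ when there is no misspecification. On this class, suboptimality below $1/2$ with probability $2/3$ requires $\Omega(n)$ exact labels.
2. There is a non-convex class on which $O(\log n)$ linear queries find an optimal policy while tolerating constant misspecification. On this class, suboptimality below $1/2$ with probability $2/3$ requires $\Omega(n^{3/4})$ exact labels.

The proof is in Appendix D.4.

## 6 Discussion and Conclusion

For convex reward classes and known dynamics, per-item labels can stand in for every tolerant protocol built from evaluations, returns and comparisons. Up to logarithmic factors, the tolerance factor $\rho^{-2}$ and a constant loss in accuracy, the price is a squaring of the budget, and some MDPs charge that price in full. This gives a general justification for the retained-label setting of [20]. It also shows where a much larger advantage must come from: non-convex prior knowledge, reliance on a nearly exact reward model, information about the dynamics, or nonlinear feedback such as demonstrations.

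## A Labeling Algorithm

Fix a finitely supported prior on $\mathcal R$. Draw $r$ from it, and draw a *target policy* $\pi^\circ$ from $\nu(\cdot\mid\mathcal G_r)$, with $\nu$ as in Proposition 1. The learner observes neither, but it knows their joint law.

Let $\mathcal Y^{[b]}$ be the first $b$ selected items and their one-bit labels. Define

$$R_b:=\mathbb E[r\mid\mathcal Y^{[b]},\pi^\circ],\qquad s_b^2:=\max_x\mathrm{Var}\big(R_b(x)\mid\mathcal Y^{[b]}\big).$$

**Algorithm 1: Labeling for a fixed prior**

1. For $b=0,\dots,B-1$, label an item attaining $s_b^2$, breaking ties in a fixed order.
2. Draw $\tau$ uniformly from $\{0,\dots,B-1\}$.
3. Apply Proposition 2 to the conditional law of $R_\tau$ given $(\tau,\mathcal Y^{[\tau]})$. Return the resulting policy $\hat\pi$, drawn with fresh randomness.

## B Derivations for Section 3

### B.1 Linear protocols under Gaussian perturbations

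**Lemma 1 (Normal form).** Let $\Sigma$ be positive definite with diagonal entries at most $\sigma^2$. Run the protocol on $m+\xi$, where $m$ is fixed and $\xi\sim N(0,\Sigma)$.

1. If $m\in\mathcal R$, the output lies in $\mathcal G_m$ with probability at least $0.89$.
2. Without changing its output or increasing its budget, we may assume that the protocol makes exactly $Q\le n$ queries, with $v_i^\top\Sigma v_j=\mathbf 1\{i=j\}$. Given its coins and the earlier answers, the $i$th answer then has law $N(\langle v_i,m\rangle,1)$.

*Proof.* The first claim follows from Definition 2 and

$$\Pr(\|\xi\|_\infty>\rho)\le2n\,e^{-\rho^2/(2\sigma^2)}=0.01.$$

For the second claim, fix the coins. Skip any query in the span of earlier ones, since its answer is already known. At most $n$ queries remain. Orthonormalize them in the inner product given by $\Sigma$ as they arrive, and pad with further orthonormal queries if needed. The original answers can be recovered from the new ones. If $Q>n$, replace $Q$ by $n$, which only improves all our bounds.

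By induction on $i$, the conditional law of $\xi$ after $i-1$ answers is Gaussian. Its mean lies in the span of $\Sigma v_1,\dots,\Sigma v_{i-1}$, and its covariance is $\Sigma-\sum_{j<i}\Sigma v_jv_j^\top\Sigma$. The earlier answers determine $v_i$. By orthonormality, $\langle v_i,\xi\rangle$ has conditional mean zero and variance one. ∎

### B.2 Two standard facts

**Lemma 2 (Minimax).** Let $\mathcal A$ be finite, let $\Theta$ be any set, and let $f:\mathcal A\times\Theta\to\mathbb R$. Suppose that $\min_a\mathbb E_{\theta\sim\mu}f(a,\theta)\le v$ for every finitely supported $\mu$. Then some distribution $p$ on $\mathcal A$ satisfies $\mathbb E_{a\sim p}f(a,\theta)\le v$ for all $\theta$.

*Proof.* Each $\theta$ defines a closed set of admissible $p$ in a compact simplex. By von Neumann's theorem, any finitely many of these sets intersect. Hence they all do. ∎

We also use the median-of-means bound. Given independent copies of a variable with variance at most $v$, its mean can be estimated within $\alpha$, with probability $1-\delta$, from $O((1+v/\alpha^2)\log(2/\delta))$ copies.

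## C Proofs for Section 4

### C.1 Proof of Proposition 1

The uniform distribution gives $\nu(\mathcal G_r)\ge1/|\Pi|$, so it remains to obtain the other term in $D$.

Apply Lemma 1 with $\Sigma=\sigma^2I$. Then $\|v_i\|_2=1/\sigma$, so $|\langle v_i,r\rangle|\le M:=\sqrt n/\sigma$ for every $r\in\mathcal R$. Let $p_0$ be the standard normal density, and define

$$\bar p(y):=\sup_{|u|\le M}p_0(y-u).$$

Its integral is $Z=1+2M/\sqrt{2\pi}\le1+M$.

Let $\nu$ be the law of the output when the protocol is fed independent answers with density $\bar p/Z$. This law does not depend on $r$. For fixed coins, the density of the true answers on input $r+\xi$ is at most $\prod_i\bar p(y_i)$. Therefore

$$0.89\le\Pr(\text{output}\in\mathcal G_r)\le(1+M)^Q\,\nu(\mathcal G_r).$$

Since $0.89>e^{-1}$, the claim follows. ∎

### C.2 Proof of Proposition 2

**Step 1: choosing the perturbation.** Let $\bar r=\mathbb ER$, let $S$ be the covariance matrix of $R$, and set

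$$\Sigma:=\frac{\sigma^2}{2}\Big(I+\frac S{s^2}\Big),$$

with $S/s^2:=0$ if $s=0$. The diagonal of $\Sigma$ is at most $\sigma^2$, and $S\preceq(2s^2/\sigma^2)\Sigma$.

Let $P_m$ be the law of the coins and answers on input $m+\xi$, where $\xi\sim N(0,\Sigma)$. Define $\hat\pi$ as the output under $P_{\bar r}$.

**Step 2: bounding the information.** By Lemma 1 and the chain rule,

$$\mathrm{KL}(P_{\bar r}\,\|\,P_m)=\frac12\,\mathbb E_{P_{\bar r}}\sum_{i=1}^Q\langle v_i,m-\bar r\rangle^2.$$

The law of the queries on the right does not depend on $m$. Averaging over $m=R$ and using $v_i^\top\Sigma v_i=1$ gives

$$\mathbb E_R\,\mathrm{KL}(P_{\bar r}\,\|\,P_R)=\frac12\,\mathbb E_{P_{\bar r}}\sum_iv_i^\top Sv_i\le\frac{Qs^2}{\sigma^2}.$$

**Step 3: transferring the guarantee.** Pinsker's and Jensen's inequalities give $\mathbb E_R\,\mathrm{TV}(P_{\bar r},P_R)\le(s/\sigma)\sqrt{Q/2}$. Under $P_R$, the output misses $\mathcal G_R$ with probability at most $0.11$. Adding the two bounds proves the claim. ∎

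### C.3 Proof of Theorem 1

We first analyze Algorithm 1 under an arbitrary finitely supported prior. By convexity, $R_b\in\mathcal R$, so its last step is well defined.

**Step 1: the target carries little information.** By Proposition 1,

$$I(\pi^\circ;r)\le\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid\mathcal G_r)\,\|\,\nu\big)=\mathbb E\log\frac1{\nu(\mathcal G_r)}\le D.$$

The labels are independent of $\pi^\circ$ given $r$. Hence $I(\pi^\circ;\mathcal Y^{[B]})\le D$.

**Step 2: the itemwise variance becomes small.** Let $x$ be the item selected after $\mathcal Y^{[b]}$. Given $\mathcal Y^{[b]}$ and $\pi^\circ$, its label is Bernoulli with mean $R_b(x)$. Given $\mathcal Y^{[b]}$ alone, the mean is $\mathbb E[R_b(x)\mid\mathcal Y^{[b]}]$.

The divergence between Bernoulli laws with means $p$ and $p'$ is at least $2(p-p')^2$. Thus this label contributes at least $2\,\mathbb Es_b^2$ to the mutual information. The chain rule gives $2\sum_{b<B}\mathbb Es_b^2\le D$, and so

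$$\mathbb Es_\tau\le\sqrt{D/(2B)}.$$

Let $G$ be the event $\hat\pi\in\mathcal G_{R_\tau}$. Proposition 2 yields

$$\Pr(G^c)\le0.11+\frac1{2\sigma}\sqrt{\frac{QD}B}\le0.13.$$

**Step 3: returning to the true reward.** Let $\mathcal F$ be generated by $(\tau,\mathcal Y^{[\tau]},\pi^\circ,\hat\pi)$. Then $G\in\mathcal F$. The output uses only $(\tau,\mathcal Y^{[\tau]})$ and fresh randomness, so $\mathbb E[r\mid\mathcal F]=R_\tau$.

Because $\pi^\circ\in\mathcal G_r$,

$$\mathrm{SubOpt}_r(\hat\pi)\le\epsilon+J_r(\pi^\circ)-J_r(\hat\pi).$$

The right side is affine in $r$. On $G$, we therefore have

$$\mathbb E[\mathrm{SubOpt}_r(\hat\pi)\mid\mathcal F]\le\epsilon+J_{R_\tau}(\pi^\circ)-J_{R_\tau}(\hat\pi)\le2\epsilon.$$

Markov's inequality gives $\Pr(\mathrm{SubOpt}_r(\hat\pi)>10\epsilon)\le0.13+0.2=0.33$.

**Step 4: removing the prior.** There are finitely many deterministic strategies that use $B$ one-bit labels, and Algorithm 1 is a mixture of them. Apply Lemma 2 with $\Theta=\mathcal R$ and with the failure probability as the loss. We obtain one randomized strategy that fails with probability at most $0.33$ for every $r\in\mathcal R$. ∎

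### C.4 Proof of Theorem 2

Let $\mathcal U=\mathcal R-r_0$, and define $\mathrm{osc}(u):=\max_{\pi,\pi'}\langle w_\pi-w_{\pi'},u\rangle$. Since all policies tie at $r_0$, every $\pi$ satisfies

$$\mathrm{SubOpt}_{r_0+u}(\pi)+\mathrm{SubOpt}_{r_0-u}(\pi)=\mathrm{osc}(u).$$

Call $u\in\mathcal U$ *decisive* if $\mathrm{osc}(u)>2\epsilon$. In that case, no policy is good for both $r_0+u$ and $r_0-u$.

**Step 1: constructing the reference measure.** Let $U$ be a finitely supported random decisive vector, and let $R=r_0\pm U$ with an independent uniform sign. Any policy independent of $R$ misses $\mathcal G_R$ with probability at least $1/2$. Proposition 2 then gives

$$\max_x\mathbb EU(x)^2\ge2(0.39)^2\frac{\sigma^2}Q\ge\frac{\sigma^2}{4Q}.$$

Apply Lemma 2 with loss $-u(x)^2$. It gives a distribution $\lambda$ such that every decisive $u$ satisfies

$$\|u\|_\lambda^2:=\sum_x\lambda(x)u(x)^2\ge\frac{\sigma^2}{4Q}.$$

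If no vector is decisive, take any $\lambda$.

For decisive $u$, the vector $\alpha u$ is also decisive whenever $2\epsilon/\mathrm{osc}(u)<\alpha\le1$. Letting $\alpha$ decrease to its lower limit shows that, for all $u\in\mathcal U$,

$$\mathrm{osc}(u)\le\max\{2\epsilon,\ \kappa\|u\|_\lambda\},\qquad\kappa:=4\epsilon\sqrt Q/\sigma.$$

**Step 2: estimating one difference of returns.** Fix $\pi$ and $\pi'$, and let $f$ range over functions on the support of $\lambda$. Step 1 implies

$$\max_{u\in\mathcal U}\ \min_{\|f\|_\lambda\le\kappa}\Big\{\langle w_\pi-w_{\pi'},u\rangle-\mathbb E_\lambda[fu]\Big\}\le2\epsilon.$$

The objective is bilinear, and both sets are compact and convex, so the two extrema can be exchanged. By the symmetry of $\mathcal U$, one function $f$ with $\|f\|_\lambda\le\kappa$ satisfies

$$\big|J_r(\pi)-J_r(\pi')-\mathbb E_\lambda[f\,(r-r_0)]\big|\le2\epsilon\qquad\text{for all }r\in\mathcal R.$$

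If $x\sim\lambda$ has one-bit label $Y$, then $f(x)(Y-r_0(x))$ has mean $\mathbb E_\lambda[f(r-r_0)]$ and variance at most $\kappa^2$. Median-of-means therefore estimates $J_r(\pi)-J_r(\pi')$ within $3\epsilon$, with probability $1-\delta'$, from $O(Q\sigma^{-2}\log(2/\delta'))$ labels.

**Step 3: selecting from a list.** Draw $M=\lceil e^D\log(2/\delta)\rceil$ policies $\pi_1,\dots,\pi_M$ independently from $\nu$. With probability at least $1-\delta/2$, one of them lies in $\mathcal G_r$.

Use the same labels to estimate every difference $J_r(\pi_j)-J_r(\pi_1)$, with $\delta'=\delta/(2M)$, and return the policy with the largest estimate. By a union bound, its suboptimality is at most $\epsilon+6\epsilon$ with probability at least $1-\delta$. Finally, $\log(2/\delta')=O(D+\log(1/\delta))$. ∎

### C.5 Proofs of the corollaries

*Corollary 1.* Let $\rho=\epsilon/4$. On input $r+\xi$, simulate the protocol on

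$$\frac{r+\xi+\rho\mathbf 1}{1+2\rho}\in[0,1]^{\mathcal X}.$$

Each query to this vector costs one query to the input. Occupancies are probability vectors, so with probability $0.9$ the output has $\mathrm{SubOpt}_r\le(1+2\rho)\epsilon+2\rho\le2\epsilon$. The simulation is thus $(2\epsilon,\epsilon/4)$-accurate. Apply Theorem 2 with $r_0\equiv1/2$. ∎

*Corollary 2.* Suboptimalities under $J$ and $\hat J$ differ by at most $2\Gamma_{\rm off}$. The protocol is therefore $(\epsilon+2\Gamma_{\rm off},\rho)$-accurate for $\hat J$. By Theorem 1, some strategy with the stated budget has suboptimality at most $10(\epsilon+2\Gamma_{\rm off})$ under $\hat J$, with probability $2/3$, for all $r\in\mathcal R$.

Whether a strategy has this property depends on the dynamics only through $\hat J$. Such a strategy can therefore be chosen from the dataset. Returning to $J$ adds $2\Gamma_{\rm off}$. ∎

## D Proofs for Section 5

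### D.1 The MDP and the evaluator protocol

**Notation.** Let $H$ be the symmetric orthogonal $k\times k$ Hadamard matrix, with entries $\pm k^{-1/2}$. For $k\times t$ matrices, write

$$\langle y,z\rangle_\circ=\frac1{kt}\sum_{j,a}y_{ja}z_{ja},$$

and let $\|\cdot\|_\circ$ be the associated norm. Let $\mathrm{clip}_c$ truncate each entry to $[-c,c]$. We use the inequality $|x-\mathrm{clip}_c(x)|\le x^2/(4c)$.

Let $\mathcal E$ be the set of $k\times t$ sign matrices in which every row has product $+1$. Define

$$h(z):=\max_{y\in\mathcal E}\langle y,Hz\rangle_\circ=\frac1k\sum_{j=1}^k\varphi\big((Hz)_j\big),\qquad\varphi(u):=\frac1t\max_{y\in\{\pm1\}^t:\ \prod_ay_a=1}y^\top u,$$

where $(Hz)_j$ is the $j$th row. The function $h$ is positively homogeneous and $1$-Lipschitz in $\|\cdot\|_\circ$. On a sign vector, $\varphi$ equals $1$ if the product is $+1$, and it equals $1-2/t$ otherwise.

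For $t\ge3$, the entries of a uniform element of $\mathcal E$ are pairwise independent uniform signs. Hence $0$ and all matrix units $e_{ja}$ lie in the convex hull of $\mathcal E$.

**The MDP.** Set $L=40000\,t^2$, so that $\epsilon=L^{-2}$.

- States are tuples $(\ell,i,a,\pm)$, with block $\ell\in[k]$, $i\in[k]$ and $a\in[t]$.
- Actions are pairs $(\ell,y)$, where $y\in\mathcal E$, $y=0$, or $y$ is a matrix unit.
- From any state, action $(\ell,y)$ leads to $(\ell,i,a,\pm)$ with probability
$$\frac{1\pm\mathrm{clip}_1(Hy/L)_{ia}}{2kt}.$$
- The reward is that of the state entered.

Transitions do not depend on the current state. Every policy's normalized discounted return is therefore a mixture of the returns $J(\ell,y)$ of the constant-action policies.

Let $\bar r_\ell$ be the average reward in block $\ell$, and let

$$z_\ell(i,a)=\tfrac12\big(r(\ell,i,a,+)-r(\ell,i,a,-)\big)\in[-\tfrac12,\tfrac12].$$

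Then $J(\ell,y)=\bar r_\ell+\langle\mathrm{clip}_1(Hy/L),z_\ell\rangle_\circ$. Since $\|Hy\|_\circ\le1$, the clipping inequality gives

$$\big|J(\ell,y)-\bar r_\ell-\langle y,Hz_\ell\rangle_\circ/L\big|\le\epsilon/8.\tag{1}$$

In particular, the best return $V_\ell$ in block $\ell$ satisfies

$$\big|V_\ell-\bar r_\ell-h(z_\ell)/L\big|\le\epsilon/8.\tag{2}$$

**Proof of Theorem 3, part 1.** No clipping occurs when $y=0$ or $y=e_{ja}$. Evaluating these actions reveals $\bar r_\ell$ and $(Hz_\ell)_{ja}$ exactly.

For a uniform row $j$, the variable $\varphi((Hz_\ell)_j)$ costs $t$ calls. It has mean $h(z_\ell)$ and second moment at most $\|z_\ell\|_\circ^2\le1/4$. Using $O(L^2\log k)$ rows per block, median-of-means estimates all the values $h(z_\ell)$ within $1/(8L)$, with probability $0.9$. By (2), every $V_\ell$ is then known within $\epsilon/4$.

Choose the block with the largest estimate, and read all of $Hz_\ell$ with $kt$ more calls. Return the $y\in\mathcal E$ that attains $h(z_\ell)$. Choosing the block loses at most $\epsilon/2$. By (1) and (2), choosing $y$ loses at most $\epsilon/4$. The number of calls is $O(ktL^2\log k)=O(kt^5\log k)$. ∎

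### D.2 Parities that labels cannot detect

Set

$$\beta:=\frac1{400t},\qquad q:=\frac{\beta^2k}{4t}(100k)^{-2/t}.$$

**Lemma 3 (Hidden parities).** For each $\chi\in\{\pm1\}^k$, there is a distribution $\mathcal D_\chi$ on $[-1/2,1/2]^{k\times t}$ with the following properties.

1. Every $z$ drawn from $\mathcal D_\chi$ satisfies $\|Hz/\beta-\zeta\|_\circ\le1/(2t)$ for some sign matrix $\zeta$ whose row products are $\chi$.
2. For any $\chi$ and $\chi'$, an adaptive randomized algorithm that reads at most $q$ entries has acceptance probabilities under $\mathcal D_\chi$ and $\mathcal D_{\chi'}$ that differ by at most $0.03$.

*Proof.*

**Step 1: the distribution.** Draw the rows of $\zeta$ independently, with row $j$ uniform among the sign vectors of product $\chi_j$. Let $g$ have independent standard normal entries, and set

$$X=H\zeta+\beta g,\qquad z=\beta\,\mathrm{clip}_{1/(2\beta)}(X).$$

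Each column of $\zeta$ is uniform on $\{\pm1\}^k$, so $\mathbb EX_{ia}^4\le3(1+\beta^2)^2\le4$. The clipping inequality gives

$$\mathbb E\|z/\beta-X\|_\circ^2\le\frac{\beta^2}4\max_{i,a}\mathbb EX_{ia}^4\le\beta^2.$$

Also $\mathbb E\|\beta g\|_\circ\le\beta$. Hence $\mathbb E\|Hz/\beta-\zeta\|_\circ\le2\beta$. By Markov's inequality, the bound in part 1 fails with probability at most $4t\beta=0.01$.

Let $\mathcal D_\chi$ be the law of $z$ conditioned on that bound. Conditioning changes each law by at most $0.01$ in total variation. It remains to prove a bound of $0.01$ without conditioning. We may let the algorithm read entries of $X$, and we may assume that it never repeats an entry.

**Step 2: changing one parity.** Pass from $\chi$ to $\chi'$ one row at a time. To compare the two parities of row $j$, fix the other rows of $\zeta$ and the algorithm's coins. Subtracting the contribution of those rows leaves the observations

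$$X'_{ia}=H_{ij}\zeta_{ja}+\beta g_{ia}.$$

Let $P_+$ and $P_-$ be the laws of the transcript under the two parities, and let $P=(P_++P_-)/2$. Under $P$, row $j$ is uniform on $\{\pm1\}^t$. The likelihood of a transcript is proportional to $\prod_a\exp(\zeta_{ja}\Lambda_a)$, where

$$\Lambda_a:=\beta^{-2}\sum_{i:\,(i,a)\text{ is read}}H_{ij}X'_{ia}.$$

Given the transcript, the signs $\zeta_{ja}$ are therefore independent, with means $\tanh\Lambda_a$. It follows that

$$\mathrm{TV}(P_+,P_-)=\mathbb E_P\Big|\mathbb E_P\Big[\prod_a\zeta_{ja}\,\Big|\,\text{transcript}\Big]\Big|\le\mathbb E_P\prod_{a=1}^t|\Lambda_a|.$$

**Step 3: controlling adaptivity.** Let $\theta^2=q/(\beta^2k)\le1$. We have $|\Lambda_a|\le\theta^2+|M_a|$, where $M_a=\beta^{-1}\sum H_{ij}g_{ia}$ is summed over the entries read in column $a$.

Each newly read $g_{ia}$ is standard normal and independent of the past. Thus $M_a$ is a martingale with conditionally Gaussian increments whose variances sum to at most $\theta^2$. Consequently $\mathbb Ee^{uM_a}\le e^{u^2\theta^2/2}$ for all real $u$.

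Using $|x|^t\le(t/(eu))^te^{u|x|}$ with $u=\sqrt t/\theta$ gives

$$\mathbb E|M_a|^t\le2e^{-t/2}(\sqrt t\,\theta)^t\le(\sqrt t\,\theta)^t.$$

Hence $(\mathbb E|\Lambda_a|^t)^{1/t}\le2\sqrt t\,\theta$. By Hölder's inequality and the choice of $q$,

$$\mathrm{TV}(P_+,P_-)\le(2\sqrt t\,\theta)^t=\frac1{100k}.$$

Summing over at most $k$ rows completes the proof. ∎

### D.3 Proof of Theorem 3, part 2

Write $\mathcal D_+$ and $\mathcal D_-$ for the distributions with $\chi\equiv+1$ and $\chi\equiv-1$. Choose a block $\ell^\star$ uniformly. Draw $z_{\ell^\star}$ from $\mathcal D_+$, and draw every other $z_\ell$ independently from $\mathcal D_-$. Set

$$r(\ell,i,a,\pm)=\tfrac12\pm z_\ell(i,a).$$

A label reveals one entry of one matrix, and $\bar r_\ell=1/2$ in every block.

**Step 1: a good policy identifies the block.** By Lemma 3 and the Lipschitz property of $h$,

$$h(z_{\ell^\star})\ge\beta\Big(1-\frac1{2t}\Big),\qquad h(z_\ell)\le\beta\Big(1-\frac2t+\frac1{2t}\Big)\quad(\ell\ne\ell^\star).$$

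The difference is at least $\beta/t=100/L$. By (2), $V_{\ell^\star}-V_\ell\ge99\epsilon$ for all $\ell\ne\ell^\star$. Any $40\epsilon$-optimal policy, including a stochastic one, must therefore place more than half of its occupancy in block $\ell^\star$. Let $\hat\ell$ be the block of largest occupancy under the returned policy, with ties broken in a fixed order.

**Step 2: the block cannot be identified.** Suppose that the strategy uses $B\le kq/10$ labels. Let $E_\ell$ be the event that $\hat\ell=\ell$ or that more than $q$ labels are requested in block $\ell$. When all blocks are drawn from $\mathcal D_-$,

$$\frac1k\sum_\ell\Pr(E_\ell)\le\frac1k+\frac B{kq}\le0.35.$$

The event $E_\ell$ can be decided by reading at most $q$ entries of block $\ell$ and simulating the other blocks. By Lemma 3, redrawing block $\ell$ from $\mathcal D_+$ raises its probability by at most $0.03$.

Thus $\Pr(\hat\ell=\ell^\star)\le0.38$, and the strategy fails the required guarantee on some reward. Since $kq/10\ge c\,k^{2-2/t}/t^3$, the theorem follows. ∎

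### D.4 Proof of Proposition 3

*Part 1.* Take an $n$-armed bandit, with $n$ a power of two, and let $\mathcal R=\{r\ge0:\sum_xr(x)\le1\}$. Query sums over dyadic intervals, splitting an interval only when its sum exceeds $\epsilon$. At most $1/\epsilon$ intervals are split at each level. Hence $O(\epsilon^{-1}\log n)$ queries find every arm with reward above $\epsilon$. Return the best such arm, or any arm if there is none.

Now let $r$ be the indicator of a uniformly random arm. A strategy with $B$ labels finds that arm with probability at most $(B+1)/n$.

*Part 2.* Let $t=8$. Take $k$ arms and $8k$ auxiliary items on which every $w_\pi$ vanishes, so that $n=9k$. Let $\chi^\ell$ be the sign pattern of row $\ell$ of $H$. The class consists of the following rewards, for $\ell\in[k]$:

- arm $\ell$ has reward one, and the other arms have reward zero;
- the auxiliary rewards are $1/2+z$, where $z\in[-1/2,1/2]^{k\times t}$ satisfies part 1 of Lemma 3 for $\chi^\ell$.

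Let $\rho=\beta/(2t)$. After a perturbation of size at most $\rho$, the auxiliary matrix $z'$ satisfies $\|Hz'/\beta-\zeta\|_\circ\le1/t$. At most $k/t=k/8$ entries of $Hz'$ therefore have the wrong sign.

The row parities of $Hz'$ thus differ from $\chi^\ell$ in at most $k/8$ places. Distinct Hadamard rows differ in $k/2$ places, so these parities differ from every other $\chi^{\ell'}$ in at least $3k/8$ places. By Hoeffding's inequality, $O(\log k)$ random rows identify $\ell$ with probability $0.9$. Each row costs eight linear queries.

For the lower bound, choose $\ell$ uniformly and draw $z$ from $\mathcal D_{\chi^\ell}$. Let $B\le\min\{q,k/10\}$, and consider the event that the strategy labels or returns arm $\ell$. Setting all arm rewards to zero does not change the probability of this event. Replacing $\mathcal D_{\chi^\ell}$ by $\mathcal D_{\chi^1}$ then changes it by at most $0.03$.

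After both changes, the transcript is independent of $\ell$. The success probability is therefore at most $(B+1)/k+0.03\le0.38$. Since $q=\Omega(k^{3/4})$, the claim follows. ∎

## E Limitations

The replacement strategies are obtained by minimax arguments, and we do not give polynomial-time implementations. The comparison is worst-case over the reward class and loses a constant factor in accuracy. It assumes that every item can be labeled and that the dynamics are known or uniformly estimated. We prove that the exponent of $Q$ is optimal, but not that the logarithmic factors or the joint dependence on $Q$ and $\rho$ are. The MDP in Theorem 3 has exponentially many actions, and we leave open whether the same separation occurs with polynomially many.
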